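\documentclass[10pt,letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Th}{\mathbf\Theta}
\newcommand{\tTh}{\widetilde{\mathbf\Theta}}
\newcommand{\tW}{\widetilde{\mathbf W}}
\newcommand{\tT}{\widetilde{\mathbf T}}
\newcommand{\tU}{\widetilde{\mathbf U}}
\newcommand{\tD}{\widetilde{\mathbf D}}
\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cD}{\mathcal D}
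\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Screening and Decomposing the Fused Multiple Graphical Lasso\\ inside a Connected Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the fused multiple graphical lasso, which estimates $K$ precision matrices jointly. Yang, Lu, Shen, Wonka and Ye proved that the common diagonal blocks of its solution are the connected components of a graph obtained by thresholding the sample covariances. Their theorem gives no information inside a component. We replace connectivity by effective resistance, with conductances computed from the data. The normalized entries of the solution decay exponentially in this resistance, and so does the error made by solving the problem on a subset of the features. A pair is exactly zero once it passes the threshold by an exponentially small margin. No assumption is made on signs, condition numbers or the sparsity of the solution. For correlation matrices with a connected but banded thresholded graph, subproblems of size $O(\log(1/\delta))$ therefore give every entry to accuracy $\delta$, whatever the number of features. We also strengthen the block criterion to a two-sided comparison of graph Laplacians, and prove decay on arbitrary graphs when the thresholded entries are small. Examples show that the exponential order is optimal, and that the decay which always holds on lattices of dimension one and two can fail in dimension three.
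\end{abstract}

\section{Introduction}

A Gaussian graphical model records which pairs of variables remain dependent after conditioning on all the others. Such models are used for gene networks and for connectivity between brain regions. The edges are the nonzero off-diagonal entries of the precision matrix, which is commonly estimated by the graphical lasso \cite{BEA,FHT,YL}. When the data come from several ordered groups, such as the stages of a disease, the fused multiple graphical lasso (FMGL) of Yang et al.~\cite{YLSWY} estimates one matrix per group and penalizes the differences between consecutive groups.

These estimators are expensive to compute, and much work has gone into splitting them into small problems in advance. Witten et al.~\cite{WFS} and Mazumder and Hastie \cite{MH} showed that the blocks of a single graphical lasso are the components of the thresholded sample covariance graph. Danaher et al.~\cite{DWW} obtained the analogous criterion for two fused graphs. The main theorem of \cite{YLSWY} gives it for any number of sequentially fused graphs. Zhu et al.~\cite{ZSP}, Saegusa and Shojaie \cite{SS} and Wang et al.~\cite{WLL} gave such criteria for other joint penalties, and Vu \cite{Vu} derived exact thresholding for other losses from a sign symmetry. Tang et al.~\cite{TYPX} allowed a different partition in each class for the group penalty. All these rules separate connected components. They do not reduce a component further, and a single weak edge can merge two large ones.

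Less is known inside a component, and the results we are aware of concern one graph. Fattahi and Sojoudi \cite{FS} and Zhang et al.~\cite{ZFS} proved that the solution has the support of the thresholded matrix when that matrix satisfies definiteness and sign-consistency conditions, and every discarded entry lies sufficiently far below the threshold. The paper \cite{FS} also gives a closed form for acyclic graphs and an approximate one for graphs of large girth. Wang et al.~\cite{WYP} split the problem at the bridges of the thresholded graph, for $M$-matrices and, under an additional condition, for the graphical lasso. Hsieh et al.~\cite{HDRB} bounded the total error of a block diagonal approximation. General decay theorems for inverses \cite{DMS} and for graph-structured programs \cite{SAZ} require a known sparsity pattern and uniform conditioning. Neither is available here: the solution may have edges outside the thresholded graph, and its condition number may grow with the number of features.

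Our main result, Theorem~\ref{thm:main}, is a screening and decomposition theorem that applies inside a component, for all data and all regularization parameters. It is governed by a number $\tau$ that is defined from the sample covariances alone. This number vanishes between components, where we recover the rule of \cite{YLSWY}, and in general it is exponentially small in an effective resistance (Theorem~\ref{thm:res}). A second result, Theorem~\ref{thm:spec}, contains both directions of the criterion of \cite{YLSWY}. That criterion says that two graph Laplacians have the same kernel, and we show that they are comparable as quadratic forms.

The proofs rest on a sign property of the Hadamard product of the solution with its inverse. The positivity of the quadratic form that we attach to this product is Fiedler's inequality \cite{Fi}. The use of slowly varying test functions to bound correlations comes from Mermin and Wagner \cite{MW} and McBryan and Spencer \cite{MS}, and our three-dimensional example is adapted from the spherical model of Berlin and Kac \cite{BK}. The main new step is a quadratic recursion (Lemma~\ref{lem:cat}) that turns the sign property into exponential decay.

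\subsection{Notation}

We write $[p]=\{1,\dots,p\}$. A tuple $\bX=(\bX^{(1)},\dots,\bX^{(K)})$ of $p\times p$ matrices is identified with the direct sum of its members. This defines products, square roots, the trace, the inner product $\langle\bX,\bY\rangle=\tr(\bX\bY^T)$, the Frobenius norm $\|\bX\|_F$ and the spectral norm $\|\bX\|_2$. The entry $\bX_{uv}$ is the vector $(\bX^{(1)}_{uv},\dots,\bX^{(K)}_{uv})\in\R^K$, and $\|\cdot\|$ is the Euclidean norm of a vector. For $f:[p]\to\R$, the tuple $\bF$ has all its members equal to the diagonal matrix with diagonal $f$. Likewise $\bF_m$ corresponds to $f_m$. For a symmetric array of numbers $b$ and a symmetric tuple $\bX$, put
\[
Q_b(f)=\sum_{u<v}b_{uv}(f(u)-f(v))^2,\qquad
L_{\bX}(f)=\sum_{u<v}\|\bX_{uv}\|^2(f(u)-f(v))^2=\tfrac12\|\bF\bX-\bX\bF\|_F^2 .
\]

Section~\ref{sec:model} recalls FMGL and constructs the conductances. Section~\ref{sec:screen} contains the main results. Section~\ref{sec:weak} treats weak violations on arbitrary graphs, Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:concl} concludes.

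\section{Fused multiple graphical lasso}\label{sec:model}

The data are a tuple $\bS$ of positive semidefinite, possibly singular, matrices with positive diagonals. For $\lambda_1,\lambda_2>0$, FMGL is the problem
\begin{equation}\label{eq:fmgl}
\min_{\bX\succ0}\ -\log\det\bX+\tr(\bS\bX)+\sum_{u\ne v}\phi(\bX_{uv}),\qquad
\phi(y)=\lambda_1\sum_{k=1}^K|y_k|+\lambda_2\sum_{k=1}^{K-1}|y_k-y_{k+1}| .
\end{equation}
It has a unique solution \cite[Theorem 2.1]{YLSWY}, which we call $\Th$. With $\bW=\Th^{-1}$, the solution is characterized by
\begin{equation}\label{eq:kkt}
\bW_{uu}=\bS_{uu},\qquad \bW_{uv}-\bS_{uv}\in\partial\phi(\Th_{uv})\quad(u\ne v).
\end{equation}
Since $\phi$ is a norm, $\partial\phi(y)=\{x\in B:\langle x,y\rangle=\phi(y)\}$, where $B=\{x:\langle x,y\rangle\le\phi(y)\text{ for all }y\}$. For a nonempty interval $J\subseteq[K]$, let $\lambda(J)$ be the value of $\phi$ at the indicator of $J$. It equals $|J|\lambda_1$ plus $0$, $\lambda_2$ or $2\lambda_2$. By \cite[Lemma 3.5]{YLSWY},
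\begin{equation}\label{eq:B}
B=\Big\{x\in\R^K:\ \Big|\sum_{k\in J}x_k\Big|\le\lambda(J)\text{ for every interval }J\Big\}.
\end{equation}

The \emph{thresholded graph} $G$ on $[p]$ joins $u\ne v$ when $\bS_{uv}\notin B$. We write $\dist(u,v)$ for distance in $G$. The main theorem of Yang et al.\ \cite[Theorem 3.2]{YLSWY} states that all the $\Th^{(k)}$ are block diagonal for a partition of $[p]$ if and only if no edge of $G$ joins two parts.

We turn $G$ into an electrical network. The \emph{violation} of a pair $u\ne v$ is
\[
\epsilon_{uv}=\max\Big\{0,\ \max_J\frac{|\sum_{k\in J}\bS^{(k)}_{uv}|}{\lambda(J)}-1\Big\}.
\]
It is positive exactly on the edges of $G$, and $\bS_{uv}\in(1+\epsilon_{uv})B$. Fix an upper bound $\bar\epsilon>0$ for the violations. For correlation matrices one may take $\bar\epsilon=1/\lambda_1$. Let $\theta\in(0,1)$ solve $\bar\epsilon(1-\theta)^2=2\theta$, and set, with $\theta^\infty=0$,
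\begin{equation}\label{eq:c}
V_u=\sum_{v\in[p]}\theta^{2\dist(u,v)},\qquad c_{uv}=\frac K2\,(V_u+V_v)\,\epsilon_{uv}.
\end{equation}
The \emph{conductances} $c_{uv}$ vanish off the edges of $G$ and are known before \eqref{eq:fmgl} is solved. Their purpose is to dominate the unknown numbers
\[
a_{uv}=-\langle\Th_{uv},\bW_{uv}\rangle,\qquad u,v\in[p].
\]

\begin{theorem}\label{thm:apriori}
For all $i\ne j$,
\[
\phi(\Th_{ij})\le\frac K2(V_i+V_j),\qquad a_{ij}\le c_{ij},\qquad
\langle\Th_{ii},\bS_{ii}\rangle\le K+\sum_{v\ne i}c_{iv}.
\]
These bounds also hold, with the same $V$ and $c$, for any other data whose violations are at most $\epsilon_{uv}$.
\end{theorem}

The proof uses some identities that will be needed throughout. For $f:[p]\to\R$, let
\[
\bT_f=\bW^{1/2}\bF\Th^{1/2},\qquad \bD_f=\bT_f-\bT_f^T .
\]
The map $f\mapsto\bT_f$ is linear, sends the constant $1$ to $\bI$, and satisfies $\bT_f\bT_g=\bT_{fg}$. Moreover,
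\begin{equation}\label{eq:comm}
\Th^{1/2}\bD_f\Th^{1/2}=\bF\Th-\Th\bF,\qquad \bW^{1/2}\bD_f\bW^{1/2}=\bW\bF-\bF\bW .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $f,g:[p]\to\R$.
\begin{itemize}
\item[(a)] For $u\ne v$, $\ a_{uv}=-\langle\Th_{uv},\bS_{uv}\rangle-\phi(\Th_{uv})\le\epsilon_{uv}\phi(\Th_{uv})$.
\item[(b)] $\langle\bT_f,\bT_g\rangle=-\sum_{u,v}a_{uv}f(u)g(v)$, $\ \|\bT_f\|_F^2=K\|f\|^2+Q_a(f)$, and $\|\bD_f\|_F^2=2Q_a(f)$.
\item[(c)] $\sum_k\|\bD_f^{(k)}\|_2^2\le Q_a(f)$ and $\|\bT_f\|_2\le\max_u|f(u)|+Q_a(f)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:kkt}, $\langle\bW_{uv}-\bS_{uv},\Th_{uv}\rangle=\phi(\Th_{uv})$, which is the equality. The inequality holds because $-\bS_{uv}\in(1+\epsilon_{uv})B$.

(b) The first formula is obtained by expanding the trace. The diagonal of $\Th\bW=\bI$ gives $\sum_va_{uv}=-K$ for every $u$. Substituting $-2f(u)f(v)=(f(u)-f(v))^2-f(u)^2-f(v)^2$ then gives the second formula. The third follows from $\|\bD_f\|_F^2=2\|\bT_f\|_F^2-2\tr(\bT_f^2)$ and $\tr(\bT_f^2)=K\|f\|^2$.

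(c) The nonzero singular values of a real antisymmetric matrix come in equal pairs, so $\|\bD_f^{(k)}\|_2^2\le\frac12\|\bD_f^{(k)}\|_F^2$. Next, $\bT_f$ is similar to $\bF$. The diagonal of its Schur triangular form therefore consists of the values $f(u)$, each taken $K$ times. By (b), the strictly triangular part has squared Frobenius norm $Q_a(f)$. The triangle inequality finishes the proof.
\end{proof}

Theorem~\ref{thm:apriori} now follows from an estimate of Caccioppoli type.

\begin{proof}[Proof of Theorem~\ref{thm:apriori}]
Both $\bF\Th\bF$ and $\bS$ are positive semidefinite. By \eqref{eq:kkt} and Lemma~\ref{lem:basic}(a),(b),
\[
0\le\tr(\bF\Th\bF\bS)=K\|f\|^2+Q_a(f)-2\sum_{u<v}f(u)f(v)\phi(\Th_{uv}).
\]
Bounding $Q_a(f)$ by Lemma~\ref{lem:basic}(a), we get
\[
\sum_{u<v}\phi(\Th_{uv})\big[2f(u)f(v)-\epsilon_{uv}(f(u)-f(v))^2\big]\le K\|f\|^2 .
\]
Take $f(u)=\theta^{\min\{\dist(u,i),\dist(u,j)\}}$, so that $\|f\|^2\le V_i+V_j$. On each edge of $G$ we have $(f(u)-f(v))^2\le\theta^{-1}(1-\theta)^2f(u)f(v)$. Every bracket is thus nonnegative, by the choice of $\theta$. The bracket of the pair $\{i,j\}$ equals $2$, and the first bound follows. Lemma~\ref{lem:basic}(a) gives the second. The third follows from $\langle\Th_{ii},\bS_{ii}\rangle=-a_{ii}=K+\sum_{v\ne i}a_{iv}$. The violations were used only as upper bounds in Lemma~\ref{lem:basic}(a), which proves the last assertion.
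\end{proof}

\section{The screening rule inside a connected component}\label{sec:screen}

We begin with a quantitative form of the block criterion, and then state the screening and decomposition theorem. Let $\bZ$ be the soft-thresholded data: $\bZ_{uu}=0$, and for $u\ne v$, $\bZ_{uv}$ is $\bS_{uv}$ minus its Euclidean projection onto $B$. Thus $\bZ_{uv}\ne0$ exactly on the edges of $G$.

\begin{theorem}\label{thm:spec}
If $0\prec\mu_-\bI\preceq\Th\preceq\mu_+\bI$, then for every $f:[p]\to\R$,
\[
\mu_-^4\,L_{\bZ}(f)\ \le\ L_{\Th}(f)\ \le\ \mu_+^4\,L_{\bZ}(f).
\]
\end{theorem}

\begin{proof}
We omit the argument $f$. By \eqref{eq:comm} and Lemma~\ref{lem:basic}(b), $\mu_-^2Q_a\le L_{\Th}\le\mu_+^2Q_a$ and $L_{\bW}\le\mu_-^{-2}Q_a$. Since $\bZ_{uv}-\bS_{uv}\in B$, Lemma~\ref{lem:basic}(a) gives $a_{uv}\le-\langle\Th_{uv},\bZ_{uv}\rangle$. By Cauchy--Schwarz, $Q_a\le(L_{\Th}L_{\bZ})^{1/2}$, and the upper bound follows. Since $\bS_{uv}-\bW_{uv}\in B$, we have $\|\bZ_{uv}\|\le\|\bW_{uv}\|$. Hence $L_{\bZ}\le L_{\bW}\le\mu_-^{-4}L_{\Th}$.
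\end{proof}

For an indicator function $f$, the theorem compares the sizes of $\Th$ and $\bZ$ across a cut. In particular one vanishes if and only if the other does, which is \cite[Theorem 3.2]{YLSWY}. The constants in this comparison depend on the spectrum of $\Th$. Those in the remaining results do not.

Let $\emptyset\ne C\subseteq A\subseteq[p]$. A \emph{chain} for $(C,A)$ is a sequence $f_1,\dots,f_n:[p]\to[0,1]$, $n\ge1$, such that
\begin{itemize}
\item $f_1=1$ on $C$, and $f_n=0$ outside $A$;
\item if $m<n$ and $f_m(u)>0$, then $f_{m+1}=1$ at $u$ and at all neighbors of $u$ in $G$.
\end{itemize}
Define
\begin{equation}\label{eq:tau}
\tau(C,A)=\inf\Big\{8^{\,n-1}\prod_{m=1}^nQ_c(f_m)^{1/2}:\ f_1,\dots,f_n\text{ is a chain for }(C,A)\Big\}.
\end{equation}
Any one chain certifies an upper bound on $\tau$. The next theorem is our main result. Its proof needs two lemmas and is given at the end of the section.

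\begin{theorem}\label{thm:main}
Let $\emptyset\ne C\subseteq A\subseteq[p]$ and $\tau=\tau(C,A)$.
\begin{itemize}
\item[(a)] For $i\in C$ and $j\notin A$,
\[
\sum_{k=1}^K\frac{(\Th^{(k)}_{ij})^2}{\Th^{(k)}_{ii}\Th^{(k)}_{jj}}\le\tau^2,\qquad
\sum_{k=1}^K\frac{(\bW^{(k)}_{ij})^2}{\bS^{(k)}_{ii}\bS^{(k)}_{jj}}\le\tau^2 .
\]
\item[(b)] For $i\in C$ and $j\notin A$, we have $\Th^{(1)}_{ij}=\dots=\Th^{(K)}_{ij}=0$ provided that
\begin{equation}\label{eq:rule}
\Big|\sum_{k\in J}\bS^{(k)}_{ij}\Big|+\tau\Big(\sum_{k\in J}\bS^{(k)}_{ii}\bS^{(k)}_{jj}\Big)^{1/2}<\lambda(J)
\quad\text{for every interval }J .
\end{equation}
\item[(c)] Let $\tTh$ solve FMGL on the features in $A$ alone. For all $i,j\in C$,
\[
\sum_{k=1}^K\frac{(\Th^{(k)}_{ij}-\tTh^{(k)}_{ij})^2}{\Th^{(k)}_{ii}\tTh^{(k)}_{jj}}\le2\tau^2 .
\]
\end{itemize}
\end{theorem}

If $C=A$ is a union of components of $G$, its indicator is a chain with $Q_c=0$, so $\tau=0$. Parts (a) and (c) then reduce to the screening rule and the decomposition of \cite[Theorems 3.1 and 3.2]{YLSWY}.

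To estimate $\tau$ in general, let $\bar c_{uv}=\max\{c_{uv},1\}$ on the edges of $G$ and $\bar c_{uv}=0$ elsewhere. The effective resistance $R=R(C,A)\in(0,\infty]$ between $C$ and the complement of $A$ is defined by
\begin{equation}\label{eq:R}
1/R=\min\{Q_{\bar c}(f):\ f=1\text{ on }C,\ f=0\text{ outside }A\}.
\end{equation}

\begin{theorem}\label{thm:res}
We always have $\tau(C,A)\le R^{-1/2}$. If $R\ge500$, then $\tau(C,A)\le e^{-R/500}$.
\end{theorem}

\begin{proof}
Truncation does not increase $Q_{\bar c}$, so \eqref{eq:R} has a minimizer $g$ with values in $[0,1]$. It is a chain of length one, which gives the first bound and settles the case $R=\infty$.

Let $500\le R<\infty$ and $x=R(1-g)$. First-order optimality of $g$ shows that every $f$ feasible in \eqref{eq:R} satisfies
\begin{equation}\label{eq:flow}
\sum_{u<v}\bar c_{uv}\,(f(u)-f(v))(x(v)-x(u))=1 .
\end{equation}
If $f$ is a nonincreasing function of $x$, all terms are nonnegative. Given an edge with $x(u)<x(v)$, apply this to the indicator of $\{x\le x(u)\}$. We obtain $x(v)-x(u)\le1/\bar c_{uv}\le1$.

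Put $n=\lfloor R/500\rfloor$. For $m\le n$, let $f_m$ equal $1$ where $x\le500(m-1)$, equal $0$ where $x\ge500m-1$, and be affine in $x$ in between. Since $x$ changes by at most $1$ along an edge, these functions form a chain. Each $f_m$ is feasible in \eqref{eq:R}, and $|f_m(u)-f_m(v)|\le|x(u)-x(v)|/499$. So \eqref{eq:flow} gives $Q_c(f_m)\le1/499$. As $8/\sqrt{499}<1/e$, we conclude that $\tau\le e^{-n}/8\le e^{-R/500}$.
\end{proof}

The two theorems lead to the following procedure.
\begin{enumerate}
\item Build $G$ and the conductances \eqref{eq:c}.
\item For a set $C$ and a neighborhood $A$ of it, bound $\tau(C,A)$, either by a chain or by solving the Laplacian system \eqref{eq:R}.
\item Fix to zero each pair $i\in C$, $j\notin A$ that satisfies \eqref{eq:rule}. This step is exact.
\item Solve FMGL on $A$ to obtain the entries indexed by $C$, with the error bound of Theorem~\ref{thm:main}(c).
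\end{enumerate}

The resulting bounds can be independent of $p$ even when $G$ is connected. Define the \emph{margin} of a pair $i,j$ as $\min_J\big(\lambda(J)-|\sum_{k\in J}\bS^{(k)}_{ij}|\big)$.

\begin{corollary}\label{cor:lattice}
Let the $\bS^{(k)}$ be correlation matrices. Suppose that the features are distinct points of $\Z^d$, $d\in\{1,2\}$, and that every edge of $G$ has $\ell_\infty$-length at most an integer $w\ge1$. There are $\kappa,\gamma>0$, depending only on $K$, $\lambda_1$ and $w$, such that the following hold with $\psi(\ell)=\kappa e^{-\gamma\ell}$ for $d=1$ and $\psi(\ell)=\kappa\ell^{-\gamma}$ for $d=2$.
\begin{itemize}
\item[(a)] If $\|i-j\|_\infty\ge\ell\ge1$, then $\|\Th_{ij}\|\le\psi(\ell)$. If also the margin of $i,j$ exceeds $\psi(\ell)$, then $\Th_{ij}=0$.
\item[(b)] If $\ell\ge1$ and $A$ contains every feature at $\ell_\infty$-distance less than $\ell$ from $\{i,j\}$, then the solution $\tTh$ on $A$ satisfies $\|\Th_{ij}-\tTh_{ij}\|\le\psi(\ell)$.
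\end{itemize}
\end{corollary}

\begin{proof}
All constants below depend only on $K,\lambda_1,w$. Take $\bar\epsilon=1/\lambda_1$. Then $V_u\le\sum_{t\ge0}(2wt+1)^d\theta^{2t}$, so the numbers $\bar c_{uv}$ are bounded. So are the degrees of $G$. By Theorem~\ref{thm:apriori}, applied to the full problem and to the problem on $A$, the diagonal entries of $\Th$ and $\tTh$ are bounded.

For (a) take $C=\{i\}$ and let $A$ be the complement of $\{j\}$. For (b) take $C=\{i,j\}$. Let $r(u)$ be the $\ell_\infty$-distance from $u$ to $C$. For integers $0\le t<\ell/w$, let $\Pi_t$ be the set of edges between $\{r\le tw\}$ and $\{r>tw\}$. The inner endpoint of such an edge has $(t-1)w<r\le tw$. Hence the $\Pi_t$ are disjoint and $|\Pi_t|=O((t+1)^{d-1})$. Each $\Pi_t$ meets every path from $C$ to the complement of $A$. For disjoint sets with this property, the Nash-Williams inequality \cite[Section 2.5]{LP} states that
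\[
R\ge\sum_t\Big(\sum_{\{u,v\}\in\Pi_t}\bar c_{uv}\Big)^{-1}.
\]
Thus $R$ is at least a positive constant times $\ell$ if $d=1$, and times $\log(1+\ell)$ if $d=2$. In particular $R$ is bounded below, so Theorem~\ref{thm:res} gives $\tau=O(e^{-R/500})$. Now apply Theorem~\ref{thm:main}.
\end{proof}

For example, suppose that $G$ has bandwidth $w$ on $[p]$, and choose an integer $\ell=O(\log(1/\delta))$ with $\psi(\ell)<\delta$, where $0<\delta\le1/2$. Solve FMGL on the windows $((s-1)\ell,(s+3)\ell]\cap[p]$, $0\le s<p/\ell$. For $0\le j-i<\ell$, read the entry from the window with $s\ell<i\le(s+1)\ell$. For $j-i\ge\ell$, set it to zero. Every entry is then correct to within $\delta$, and only $\lceil p/\ell\rceil$ independent problems of size at most $4\ell$ have been solved. If the pairs at distance at least $\ell$ have margin at least $\delta$, the solution is exactly banded. For connected $G$, the rule of \cite{YLSWY} leaves one problem of size $p$.

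\medskip

It remains to prove Theorem~\ref{thm:main}. Fix a chain $f_1,\dots,f_n$, and write
\[
\eta_m=Q_c(f_m)^{1/2},\qquad \bT_m=\bT_{f_m},\qquad \bU_m=\bI-\bT_m,\qquad \bD_m=\bD_{f_m}.
\]
By induction, the definition of a chain gives, for all $m<l$,
\begin{equation}\label{eq:sep}
f_m(u)>0\text{ and }f_l(v)<1\quad\Longrightarrow\quad u\ne v\text{ and }\{u,v\}\text{ is not an edge of }G .
\end{equation}
In particular $f_mf_l=f_m$, and every $f_m$ equals $1$ on $C$ and $0$ outside $A$. Theorem~\ref{thm:apriori} and Lemma~\ref{lem:basic} give
\begin{equation}\label{eq:norms}
\|\bD_m\|_2\le\eta_m,\qquad\|\bD_m\|_F\le\sqrt2\,\eta_m,\qquad\|\bT_m\|_2\le1+\eta_m .
\end{equation}
We extract entries by the following consequence of Cauchy--Schwarz. If $\bP,\bP'\succ0$ and $\bX=\bP^{1/2}\bY(\bP')^{1/2}$, then
\begin{equation}\label{eq:entry}
\sum_k\frac{(\bX^{(k)}_{ij})^2}{\bP^{(k)}_{ii}\,(\bP')^{(k)}_{jj}}\le\sum_k\|\bY^{(k)}\|_2^2\le\|\bY\|_F^2 .
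\end{equation}

\begin{lemma}\label{lem:cat}
For $1\le m<l\le n$,
\[
\max\big\{\|\bT_m\bU_l^T\|_F,\ \|\bT_m^T\bU_l\|_F\big\}\le\frac1{16}\prod_{s=m}^l(5\eta_s).
\]
\end{lemma}

\begin{proof}
Put $\beta_{mm}=2^{1/4}\eta_m$, and $\beta_{ml}=\|\bD_m\bD_l\|_F$ for $m<l$. Let $m<l$. From $\bT_m\bU_l=\bU_l\bT_m=0$ and $\bD_l=\bU_l^T-\bU_l$ we get
\begin{equation}\label{eq:alg}
\bD_m\bU_l=-\bT_m^T\bU_l,\qquad \bT_m\bD_l=\bT_m\bU_l^T,\qquad \bD_m\bD_l=\bT_m\bU_l^T+\bT_m^T\bU_l .
\end{equation}
The two terms in the last sum cannot cancel. Indeed, by Lemma~\ref{lem:basic}(b),
\[
\langle\bT_m\bU_l^T,\bT_m^T\bU_l\rangle=\langle\bT_m^2,\bU_l^2\rangle=-\sum_{u,v}a_{uv}\,f_m(u)^2(1-f_l(v))^2\ge0,
\]
because \eqref{eq:sep} leaves only pairs with $a_{uv}\le c_{uv}=0$. Therefore
\begin{equation}\label{eq:nocancel}
\|\bT_m\bD_l\|_F=\|\bT_m\bU_l^T\|_F\le\beta_{ml},\qquad \|\bD_m\bU_l\|_F=\|\bT_m^T\bU_l\|_F\le\beta_{ml}.
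\end{equation}
We claim that
\begin{equation}\label{eq:rec}
\beta_{ml}\le\sum_{s=m}^{l-1}\beta_{ms}\,\beta_{s+1,l}.
\end{equation}
For $l=m+1$, this is the bound $\|\bD_m\|_2\|\bD_l\|_F\le\sqrt2\,\eta_m\eta_l$. Let $l\ge m+2$. Since $\bU_s\bT_{s+1}=\bT_{s+1}-\bT_s$, we have $\bI=\bT_{m+1}+\sum_{s=m+1}^{l-2}\bU_s\bT_{s+1}+\bU_{l-1}$. Hence
\[
\bD_m\bD_l=\bD_m(\bT_{m+1}\bD_l)+\sum_{s=m+1}^{l-2}(\bD_m\bU_s)(\bT_{s+1}\bD_l)+(\bD_m\bU_{l-1})\bD_l .
\]
Bound each factor in parentheses by \eqref{eq:nocancel}, and the two remaining factors by \eqref{eq:norms}. This proves \eqref{eq:rec}.

The Catalan numbers are defined by $\mathrm{Cat}_0=1$ and $\mathrm{Cat}_t=\sum_{s=0}^{t-1}\mathrm{Cat}_s\mathrm{Cat}_{t-1-s}$, and they satisfy $\mathrm{Cat}_t\le4^{t-1}$ for $t\ge1$. Induction on $l-m$ in \eqref{eq:rec} gives
\[
\beta_{ml}\le\mathrm{Cat}_{l-m}\prod_{s=m}^l\beta_{ss}\le\frac1{16}\prod_{s=m}^l(4\cdot2^{1/4}\eta_s).
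\]
Since $4\cdot2^{1/4}<5$, the lemma follows from \eqref{eq:nocancel}.
\end{proof}

To compare $\Th$ with the solution on $A$, replace by zero all entries of $\bS$ between $A$ and its complement. The new data are positive semidefinite, and no violation has increased. By \eqref{eq:kkt}, their solution is the direct sum of the solutions on $A$ and on its complement. We denote this extension by $\tTh$ as well, and mark the associated objects with a tilde. Theorem~\ref{thm:apriori} gives $\tilde a_{uv}\le c_{uv}$ for $u\ne v$. Thus \eqref{eq:norms} and Lemma~\ref{lem:cat} hold for $\tT_m,\tU_m,\tD_m$, with the same $\eta_m$. Define
\begin{equation}\label{eq:Y}
\begin{aligned}
\bY&=\bW^{1/2}\bF_n\tTh^{1/2}-\Th^{1/2}\bF_n\tW^{1/2}\\
&=\Th^{1/2}(\bW\bF_n-\bF_n\tW)\tTh^{1/2}=\bW^{1/2}(\bF_n\tTh-\Th\bF_n)\tW^{1/2}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:two}
We have $\|\bY\|_F\le\sqrt2\,\eta_n$. If $n\ge2$ and every $\eta_m\le1/8$, then
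\[
\big\|\bW^{1/2}\bF_1(\tTh-\Th)\bF_1\tW^{1/2}\big\|_F\le\|\bY\|_F\prod_{s=1}^{n-1}(8\eta_s).
\]
\end{lemma}

\begin{proof}
The two data sets agree on $A\times A$. So \eqref{eq:kkt} and the monotonicity of $\partial\phi$ give
\begin{equation}\label{eq:mono}
\langle\bW_{uv}-\tW_{uv},\ \Th_{uv}-\tTh_{uv}\rangle\ge0\qquad(u,v\in A).
\end{equation}
Sum \eqref{eq:mono} with the weights $f_n(u)f_n(v)\ge0$. Together with the first expression in \eqref{eq:Y} and Lemma~\ref{lem:basic}(b), this yields
\begin{align*}
\|\bY\|_F^2&=\tr(\bF_n\bW\bF_n\tTh)+\tr(\bF_n\tW\bF_n\Th)-2K\|f_n\|^2\\
&\le\tr(\bF_n\bW\bF_n\Th)+\tr(\bF_n\tW\bF_n\tTh)-2K\|f_n\|^2=Q_a(f_n)+Q_{\tilde a}(f_n)\le2\eta_n^2 .
\end{align*}

For the second assertion we use linear maps on tuples, with the operator norm induced by $\|\cdot\|_F$. For $m<n$, let
\[
\cT_m\bX=\bT_m^T\bX\tT_m,\qquad \cT_m^*\bX=\bT_m\bX\tT_m^T,\qquad \cD_m=\cT_m-\cT_m^* .
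\]
Let $\cT_n=\cI$ be the identity map. Then $\cT_m\cT_l=\cT_m$ for $m<l\le n$. For $m<n$, the relation $f_mf_n=f_m$ and \eqref{eq:Y} give
\[
\cT_m\bY=\Th^{1/2}\bF_m(\bW-\tW)\bF_m\tTh^{1/2},\qquad
\cT_m^*\bY=\bW^{1/2}\bF_m(\tTh-\Th)\bF_m\tW^{1/2}.
\]
The inner product of these two tuples is $\langle\bF_m(\bW-\tW)\bF_m,\bF_m(\tTh-\Th)\bF_m\rangle$, which is nonpositive by \eqref{eq:mono}. Both of them therefore have norm at most $y_m:=\|\cD_m\bY\|_F$. Set also $y_n=\|\bY\|_F=\|\cT_n\bY\|_F$. It suffices to bound $y_1$.

Since $\cD_m\bX=-\bD_m\bX\tT_m+\bT_m\bX\tD_m$, \eqref{eq:norms} gives $\|\cD_m\|\le\frac94\eta_m\le\frac12(5\eta_m)$. For $m<l<n$, we have $\cT_m(\cI-\cT_l)=0$ and $(\cI-\cT_l)\bX=\bU_l^T\bX+\bT_l^T\bX\tU_l$. Thus
\[
\cD_m(\cI-\cT_l)\bX=-(\bT_m\bU_l^T)\,\bX\,\tT_m^T-\bT_m\bT_l^T\,\bX\,(\tT_m\tU_l^T)^T .
\]
By Lemma~\ref{lem:cat} and \eqref{eq:norms},
\[
\|\cD_m(\cI-\cT_l)\|\le\frac1{16}\Big(\frac98+\frac{81}{64}\Big)\prod_{s=m}^l(5\eta_s)\le\frac12\prod_{s=m}^l(5\eta_s).
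\]
Insert $\cI=\cT_{m+1}+\sum_{l=m+1}^{n-1}(\cI-\cT_l)\cT_{l+1}$ between $\cD_m$ and $\bY$. We obtain
\[
y_m\le\frac12\sum_{l=m}^{n-1}y_{l+1}\prod_{s=m}^l(5\eta_s)\qquad(m<n).
\]
As $\frac12\sum_{t\ge1}(5/8)^t<1$, downward induction on $m$ gives $y_m\le y_n\prod_{s=m}^{n-1}(8\eta_s)$.
\end{proof}

We can now assemble the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It is enough to prove (a) and (c) with $\tau$ replaced by the cost $8^{n-1}\eta_1\cdots\eta_n$ of an arbitrary chain.

{\bf Decay:} Recall that $\bW$ and $\bS$ have the same diagonal. If $n=1$, the $(i,j)$ entries of the two tuples in \eqref{eq:comm}, for $f=f_1$, are $\Th_{ij}$ and $-\bW_{ij}$. Apply \eqref{eq:entry} and Lemma~\ref{lem:basic}(c). If $n\ge2$, the tuples
\[
\Th^{1/2}(\bT_1\bU_n^T)\Th^{1/2}=\bF_1\Th(\bI-\bF_n),\qquad
\bW^{1/2}(\bT_1^T\bU_n)\bW^{1/2}=\bF_1\bW(\bI-\bF_n)
\]
have $(i,j)$ entries $\Th_{ij}$ and $\bW_{ij}$. Apply \eqref{eq:entry} and Lemma~\ref{lem:cat}. This proves (a).

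{\bf Screening:} By (a) and Cauchy--Schwarz, $|\sum_{k\in J}\bW^{(k)}_{ij}|\le\tau(\sum_{k\in J}\bS^{(k)}_{ii}\bS^{(k)}_{jj})^{1/2}$. Under \eqref{eq:rule}, the vector $x=\bW_{ij}-\bS_{ij}$ thus satisfies all inequalities in \eqref{eq:B} strictly, so $tx\in B$ for some $t>1$. By \eqref{eq:kkt}, $t\phi(\Th_{ij})=\langle tx,\Th_{ij}\rangle\le\phi(\Th_{ij})$. Hence $\Th_{ij}=0$, which is (b).

{\bf Decomposition:} By \eqref{eq:sep}, deleting a function from a chain of length at least two leaves a chain for $(C,A)$. Deleting one with $\eta_m>1/8$ does not increase the cost. We may therefore assume that $n=1$ or that every $\eta_m\le1/8$. If $n=1$, apply \eqref{eq:entry} to $\Th^{1/2}\bY\tTh^{1/2}=\bF_1\tTh-\Th\bF_1$. If $n\ge2$, apply it to $\bF_1(\tTh-\Th)\bF_1$, again with $\bP=\Th$ and $\bP'=\tTh$. In both cases the $(i,j)$ entry is $\tTh_{ij}-\Th_{ij}$, and Lemma~\ref{lem:two} gives (c).
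\end{proof}

\section{Weak violations}\label{sec:weak}

On graphs with many parallel paths, such as expanders or three-dimensional grids, resistance does not grow with distance. We show that decay still holds on every graph when $\bZ$ is small. The argument expands the inverse in a Neumann series, as in \cite{RWRY}. In contrast with \cite{FS,ZFS}, the test applies to each pair separately, and the required margin shrinks with distance.

For a tuple $\bX$, let $|\bX|$ be the $p\times p$ matrix with entries $\|\bX_{uv}\|$. Then $|\bX\bY|\le|\bX|\,|\bY|$ entrywise, and $\|\bX\|_2\le\||\bX|\|_2$. Let
\[
\sigma(t)=\tfrac14\big(1+t-\sqrt{1-6t+t^2}\big)=t+t^2+3t^3+11t^4+\cdots
\]
be the generating function of the little Schr\"oder numbers. It is the smaller root of $\sigma=t+\sigma^2/(1-\sigma)$. Its coefficients are nonnegative, its radius of convergence is $\rho_*=3-2\sqrt2$, and $\sigma(\rho_*)=1-1/\sqrt2$.

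\begin{theorem}\label{thm:weak}
Let the $\bS^{(k)}$ be correlation matrices with $\rho:=\||\bZ|\|_2<\rho_*$. Put $\Gamma=\sigma(|\bZ|)-|\bZ|$, where $\sigma$ is evaluated as a matrix power series. Then for $i\ne j$,
\[
\|\Th_{ij}+\bZ_{ij}\|\le\Gamma_{ij}\le(\rho/\rho_*)^{\max\{2,\dist(i,j)\}} .
\]
Moreover, $\Th_{ij}=0$ whenever the margin of $i,j$ is at least $\sqrt K\,\Gamma_{ij}$.
\end{theorem}

\begin{proof}
Let $\bH=\Th-\bI$ and $\bN=\bW+\Th-2\bI$. By \eqref{eq:kkt}, $\bH_{uu}=\bN_{uu}$ and $\Th_{uv}=\prox_\phi(\bN_{uv}-\bS_{uv})$ for $u\ne v$. The proximal map of $\phi$ is the identity minus the projection onto $B$. It is odd and nonexpansive, so $|\bH+\bZ|\le|\bN|$ entrywise. If $h:=\||\bH|\|_2<1$, then $\bN=\sum_{n\ge2}(-\bH)^n$. In that case
\begin{equation}\label{eq:major}
|\bH|\le\Psi(|\bH|),\qquad\text{where }\Psi(M)=|\bZ|+\sum_{n\ge2}M^n,
\end{equation}
and hence $h\le\rho+h^2/(1-h)$. The corresponding equation has two distinct roots in $[0,1)$, the smaller being $\sigma(\rho)$. So $h$ does not lie strictly between them.

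The same conclusion holds for the data $\bI+t(\bS-\bI)$, $0\le t\le1$, because this change increases neither $|\bZ|$ nor the violations. The solution is continuous in $t$. Indeed, the solutions are bounded by Theorem~\ref{thm:apriori}, their inverses are bounded by \eqref{eq:kkt}, and every limit point satisfies \eqref{eq:kkt}, which has a unique solution. Since $h=0$ at $t=0$, we get $h\le\sigma(\rho)$ at $t=1$.

The map $\Psi$ sends the ball $\|M\|_2\le\sigma(\rho)$ into itself, with Lipschitz constant $(1-\sigma(\rho))^{-2}-1<1$. Its fixed point there is $\sigma(|\bZ|)$, and it is entrywise monotone on nonnegative matrices. Iterating \eqref{eq:major} gives $|\bH|\le\sigma(|\bZ|)$, and so $|\bN|\le\sum_{n\ge2}\sigma(|\bZ|)^n=\Gamma$. This proves the first inequality. The second holds because $(|\bZ|^n)_{ij}$ is at most $\rho^n$ and vanishes for $n<\dist(i,j)$, while $\sigma(\rho_*)<1$. Finally, the margin condition gives $\bN_{ij}-\bS_{ij}\in B$, so $\Th_{ij}=0$.
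\end{proof}

\section{Examples}\label{sec:ex}

In this section we show that the exponential order in Section~\ref{sec:screen} cannot be improved, and that Corollary~\ref{cor:lattice} has no analogue in dimension three.

\begin{theorem}\label{thm:lower}
Fix $K\ge2$ and $\lambda_2>0$.
\begin{itemize}
\item[(a)] Let $\lambda_1=1/16$ and $i,j\in[p]$ with $|i-j|\ge2$. There are correlation matrices for which $G$ is the path $1,\dots,p$, the pair $i,j$ has margin at least $\frac12\,4^{-|i-j|}$, and $\Th_{ij}\ne0$.
\item[(b)] There are constants $\lambda_1,w,\delta>0$ with the following property. For every $\ell$ there are correlation matrices, indexed by a box in $\Z^3$, such that all edges of $G$ have $\ell_\infty$-length at most $w$, while some pair with $\|i-j\|_\infty\ge\ell$ has margin at least $\delta$ and $\Th_{ij}\ne0$.
\end{itemize}
\end{theorem}

In (a), the resistance between $i$ and $j$ is of order $|i-j|$ for fixed $K$. The margin required by Theorems~\ref{thm:main} and~\ref{thm:res} is thus optimal up to the constant in the exponent. Part (b) shows that resistance cannot be replaced by distance, and that Theorem~\ref{thm:weak} needs a smallness assumption. Both parts use the following construction.

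\begin{lemma}\label{lem:plant}
Let $\Sigma\succ0$ be a $p\times p$ correlation matrix whose inverse has nonpositive off-diagonal entries. Let $E$ be the adjacency matrix of the support graph of $\Sigma^{-1}$, and let $\Delta$ be its maximum degree. Suppose that $\Sigma\succeq(\Delta+2)\lambda_1I$, and that $i\ne j$ satisfy $E_{ij}=0$ and $0<\delta<\Sigma_{ij}\le\lambda_1$. Let every $\bS^{(k)}$ be $\Sigma+\lambda_1E$, with its $(i,j)$ and $(j,i)$ entries changed to $\delta-\lambda_1$. Then the $\bS^{(k)}$ are correlation matrices, the pair $i,j$ has margin at least $\delta$, and $\Th_{ij}\ne0$. The edges of $G$ are the pairs with $|\bS^{(1)}_{uv}|>\lambda_1$.
\end{lemma}

\begin{proof}
We have $\|\bS^{(k)}-\Sigma\|_2\le(\Delta+2)\lambda_1$, so $\bS^{(k)}\succeq0$. The statements on the margin and on $G$ follow from $\lambda(J)\ge|J|\lambda_1$, with equality for $J=[K]$. The tuple $(\Sigma^{-1},\dots,\Sigma^{-1})$ satisfies \eqref{eq:kkt} everywhere except possibly at $\{i,j\}$. It is therefore the unique minimizer of \eqref{eq:fmgl} under the constraint $\bX_{ij}=0$. It violates \eqref{eq:kkt} at $\{i,j\}$, since $\Sigma_{ij}-\delta+\lambda_1>\lambda_1$. So the unconstrained minimizer does not satisfy the constraint.
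\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $\Sigma_{uv}=4^{-|u-v|}$ and $\delta=\Sigma_{ij}/2$. The inverse of $\Sigma$ is tridiagonal, with negative entries next to the diagonal. Gershgorin's theorem gives $\Sigma\succeq\frac13I\succeq4\lambda_1I$. Also $\Sigma_{uv}\le\lambda_1$ for $|u-v|\ge2$. Apply Lemma~\ref{lem:plant}.

(b) Let $N$ be large and odd. Represent the torus $(\Z/N\Z)^3$ by the points $x\in\Z^3$ with $\|x\|_\infty<N/2$, and let $E$ be its adjacency matrix. For a constant $\nu\in(0,1]$ chosen below, put $q=1-1/(\nu N^3)$, so that $q\ge1/2$ for large $N$. Let $M=(I-qE/6)^{-1}$. Then $M\succeq\frac12I$, and Fourier inversion gives
\[
M_{uv}=\nu+h_N(u-v),\qquad h_N(x)=\frac1{N^3}\sum_{\omega\ne0}\frac{\cos\langle\omega,x\rangle}{1-q\chi(\omega)},\qquad\chi(\omega)=\frac13\sum_{s=1}^3\cos\omega_s,
\]
where $\omega$ ranges over $(2\pi/N)\Z^3\cap[-\pi,\pi]^3$.

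The cubes of side $2\pi/N$ centered at these points tile $[-\pi,\pi]^3$. Let $g_N$ equal $1/(1-q\chi(\omega))$ on the cube of $\omega\ne0$, and $0$ on the central cube. We have $1-q\chi(\omega)\ge\frac12(1-\chi(\omega))\ge\|\omega\|^2/(3\pi^2)$, and $\|t\|\le2\|\omega\|$ on the cube of $\omega\ne0$. Hence $0\le g_N(t)\le12\pi^2/\|t\|^2$, which is integrable in dimension three. Use the normalized Lebesgue measure on $[-\pi,\pi]^3$. Then $|h_N|\le\|g_N\|_{L^1}\le\kappa_0$ for an absolute constant $\kappa_0$. Set
\[
\lambda_1=\frac1{16(1+\kappa_0)},\qquad\nu=\frac{\lambda_1}2,\qquad\delta=\frac{\nu}{4(1+\kappa_0)} .
\]

By dominated convergence, $g_N\to g:=1/(1-\chi)$ in $L^1$. The Fourier coefficient of $g_N$ at $x$ is $h_N(x)\prod_s\frac{\sin(\pi x_s/N)}{\pi x_s/N}$, where a factor with $x_s=0$ is read as $1$. Each factor is at least $2/\pi$, so
\[
|h_N(x)|\le(\pi/2)^3\big(|\hat g(x)|+\|g_N-g\|_{L^1}\big).
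\]
By the Riemann--Lebesgue lemma, there is an integer $w_0\ge1$ such that $|h_N(x)|\le\nu/2$ for all large $N$ and all $x$ in the torus with $\|x\|_\infty>w_0$.

The diagonal entries of $M=\sum_{t\ge0}(qE/6)^t$ all equal one number in $[1,1+\kappa_0]$. Divide $M$ by this number to obtain a correlation matrix $\Sigma$. Then $\Sigma\succeq8\lambda_1I$, and $\delta<\Sigma_{uv}\le\lambda_1$ whenever $u$ and $v$ are at $\ell_\infty$-distance more than $w_0$ on the torus. Apply Lemma~\ref{lem:plant} with $\Delta=6$, $i=0$ and $j=((N-1)/2,0,0)$. All edges of $G$ then have length at most $w_0$ on the torus.

Finally, relabel each coordinate by $t\mapsto2t$ for $t\ge0$ and $t\mapsto-2t-1$ for $t<0$. This maps the torus bijectively onto $\{0,\dots,N-1\}^3$ and at most doubles distances. It places $i$ and $j$ at distance $N-1$. Take $w=2w_0$ and $N\ge\ell+1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

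We have shown that the block criterion for FMGL is the limiting case, at infinite resistance, of a rule that finds exact zeros and accurate local subproblems inside a connected component. Theorems~\ref{thm:apriori}, \ref{thm:spec}, \ref{thm:main}(a),(c) and~\ref{thm:res} use only that $\phi$ is a norm, with $\epsilon_{uv}$ the least $\epsilon\ge0$ such that $\bS_{uv}\in(1+\epsilon)B$. They therefore cover the pairwise fused and group penalties, and the single graphical lasso. We have not optimized the constants $8$, $500$ and $3-2\sqrt2$, and we make no claim about speedups on real data. It remains open whether the polynomial decay proved in dimension two can be improved to exponential decay.

\end{document}
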